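# Adaptive Welfare Maximization with Finite Variance: Minimax Regret for Every Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Ponomarev and Shi (2026) show that doubly robust welfare maximization over several policy classes has regret of order $n^{-1/2}$ when the scores have only a finite variance. We show that a finite variance permits much faster rates, and we determine them. A rule that clips the scores and runs a hold-out tournament satisfies an oracle inequality that adapts to the policy class and to the entire distribution of the margin. For every such distribution, the bound is minimax optimal up to a universal constant once the VC dimension $d$ is at least $\log\log n$. With margin exponent $\alpha>0$, the minimax regret is of order $(d\log\log(n/d)/n)^{(1+\alpha)/(2+\alpha)}$. The iterated logarithm, which is absent for bounded outcomes, cannot be avoided by any rule.

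## 1 Introduction

A decision-maker who learns a treatment rule from data does well when treatment effects are easy to tell apart from zero. How easy this is depends on the size of the effects and on the noise in the scores used to estimate them. In economic applications, both vary across the population. The scores also tend to have heavy tails, because they multiply outcomes such as earnings or spending by inverse propensity weights.

Ponomarev and Shi (2026), henceforth PS, allow for such tails. Their Adaptive Welfare Maximization (AWM) rule computes the Empirical Welfare Maximization (EWM) policy in each of $K$ classes and picks one on a hold-out sample. Their main theorem bounds its expected regret by

$$\min_{k\le K}\Big\{\text{approximation error of class }k+58\sqrt{\mathbb E[\Gamma^2]\,d_k/n_E}\Big\}+\sqrt{K\,\mathbb E[\Gamma^2]/n_H}+o(n^{-1/2}).\tag{1}$$

Here $\Gamma$ is the doubly robust score, $d_k$ is the VC dimension of class $k$, and $n_E,n_H$ are the subsample sizes. The bound stays of order $n^{-1/2}$ however large the treatment effects are. The actual regret of AWM can stay at that order too (Section 4).

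This paper has two main results. The first is an oracle inequality for a clipped version of AWM. It requires only a finite variance, and its leading terms never exceed a constant multiple of those in (1). It allows infinitely many classes and replaces $K$ by $\log k$. Most importantly, it replaces $\mathbb E[\Gamma^2]$ by the part of the second moment due to individuals whose effects are hard to sign. This part is multiplied by an integer that we call the *depth* of the margin distribution.

The second result is a lower bound showing that the inequality, including the depth, has the right order for every margin distribution when $d\ge\log\log n$. Under a polynomial margin condition with exponent $\alpha$, and with the first-best policy in a class of dimension $d$, the minimax regret is of order

$$\Big(\frac{d\,\log\log(n/d)}{n}\Big)^{\frac{1+\alpha}{2+\alpha}}.$$

This is polynomially faster than (1) and strictly slower than the rate for bounded outcomes.

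Our work belongs to the literature on treatment choice that follows Manski (2004). Kitagawa and Tetenov (2018) introduced EWM, Athey and Wager (2021) added doubly robust scores, and Mbakop and Tabord-Meehan (2021) added model selection. Fang, Xi, and Xie (2025) and Ai, Wu, and Zhang (2026) give root-$n$ oracle inequalities with estimated propensity scores, under stronger tail conditions than PS. Rates faster than $n^{-1/2}$ for bounded outcomes appear in Kitagawa and Tetenov (2018) and Luedtke and Chambaz (2020), and go back to Mammen and Tsybakov (1999) in classification. Section 3.3 compares our results with the closest ones.

Section 2 defines the margin profile and its depth. Section 3 presents the rule and the theorems, Section 4 shows why clipping is needed, and Section 5 concludes. The Appendix contains the proofs.

## 2 Setup

We observe $n\ge16$ independent copies of $W=(Y,D,X,Z)\sim P$, consisting of an outcome, a treatment, covariates, and an instrument. A policy is a map $\pi:\mathcal X\to\{0,1\}$. Its welfare gain is $V(\pi)=\mathbb E[\pi(X)\tau(X)]$, where the conditional average treatment effect $\tau$ is integrable. The first-best policy is $\pi^{FB}=\mathbf 1(\tau\ge0)$.

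Given classes $\Pi_1,\Pi_2,\dots$, numbering $K\le\infty$, write

$$L(\pi)=V(\pi^{FB})-V(\pi),\qquad L_k=\inf_{\pi\in\Pi_k}L(\pi),\qquad L_*=\inf_kL_k .$$

The expected regret relative to $\Pi=\bigcup_k\Pi_k$ is $R_P(\hat\pi)=\mathbb E[L(\hat\pi)]-L_*$. The approximation error in (1) is $L_k-L_*$. Throughout, $C$ and $c$ denote positive universal constants unless stated otherwise.

As in Athey and Wager (2021) and PS, the doubly robust score is

$$\Gamma=\tau_m(X,D)+g(X,Z)(Y-m(X,D)).$$

With an exogenous binary treatment, $Z=D$, $m$ is the outcome regression, $\tau_m=m(X,1)-m(X,0)$, and $g$ is the signed inverse propensity weight. The feasible score $\hat\Gamma$ uses estimates $\hat m,\hat g$ from a separate first-stage sample. We condition on that sample unless stated otherwise. The bias of the feasible score is

$$\beta(x)=\mathbb E[\hat\Gamma\mid X=x]-\tau(x).$$

Under Assumption 2.1 of PS and $\mathbb E[Y-m(X,D)\mid X,Z]=0$, it has the usual product form $\beta(X)=-\mathbb E[(\hat m-m)(\hat g-g)\mid X]$.

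**Assumption 2.1 (Finite Variance).** *There is a function $s$ with $\mathbb E[\hat\Gamma^2\mid X]\le s^2(X)$ and $0<S\equiv\mathbb E[s^2(X)]<\infty$.*

**Assumption 2.2 (Policy Complexity).** *Each $\Pi_k$ is countable and has VC dimension at most $d_k$, where $1\le d_k<\infty$.*

One may take $s^2(X)=\mathbb E[\hat\Gamma^2\mid X]$, so the first assumption amounts to $\mathbb E[\hat\Gamma^2]<\infty$. Our rule does not use $s$. Countability serves only to ensure measurability.

**Definition 2.1 (Margin Profile).** *The margin is $h(x)=|\tau(x)|/s^2(x)$, with $h=0$ where $s=0$. Let $\nu(A)=\mathbb E[s^2(X)\mathbf 1(X\in A)]$. The margin profile and its inverse are*

$$F(u)=\nu(h\le u),\qquad F^{-1}(v)=\inf\{u\ge0:F(u)>v\}.$$

Thus $F(\infty)=S$, and $F^{-1}(v)=\infty$ for $v\ge S$. Every distribution has a profile, so no restriction has been imposed. If $\beta=0$, then $\int u^2dF(u)=\mathbb E[\tau^2/s^2]\le1$, with the convention $0/0=0$.

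**Definition 2.2 (Depth).** *A pair $(t,v)\in(0,\infty)\times(0,S]$ is admissible if $t\le F^{-1}(v)$. Starting from $v_0=v$, and continuing as long as $v_l<S$, set*

$$u_l=F^{-1}(v_l),\qquad \kappa_l=u_l/t,\qquad v_{l+1}=2\kappa_lv_l .\tag{2}$$

*The depth is $b(t,v)=1+\min\{l:v_l\ge S\}$.*

Since $\kappa_l\ge1$, we have $1\le b(t,v)\le2+\log_2(S/v)$. To interpret (2), think of a policy as a path through nested subgroups. A subgroup with margin $u_l$ produces a misleadingly large score with probability about $1/\kappa_l$. Hiding one profitable subgroup therefore takes about $\kappa_l$ unprofitable ones, which multiplies the variance needed at the next layer by $\kappa_l$. The depth counts the layers that the profile can afford.

Our bounds are stated in terms of

$$\Psi_n(F,L,d,k,\epsilon)=\inf_{(t,v)\text{ admissible}}\Big\{\sqrt{a\,(v+L/t)}+a/t\Big\},\qquad a=\frac{d\,b(t,v)+\log k+\log\log(eS/v)}{n}+\epsilon .\tag{3}$$

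This function is nondecreasing in $L,d,k,\epsilon$ and in $F$. For the last claim, let $F'\le F$ have total mass $S'$. If $v\le S'$, the pair $(t,v)$ remains admissible and (2) grows at least as fast. If $v>S'$, use $(t,S')$, which has depth one.

**Example 1 (No Margin Condition).** Taking $v=S$ and $t\to\infty$ gives, for every profile,

$$\Psi_n(F,L,d,k,0)\le\sqrt{S(d+\log k)/n}.\qquad\blacksquare$$

**Example 2 (Polynomial Margin).** Suppose that, for some $\alpha>0$,

$$F(u)\le\bar S\min\{1,(u/\bar u)^\alpha\}\quad\text{for all }u.\tag{4}$$

For constant $s$, this is the usual condition that $P(|\tau(X)|\le y)$ is at most a multiple of $y^\alpha$. If (4) holds with equality, $v<\bar S$, and $t=F^{-1}(v)$, then (2) gives $\log_2(v_l/v)=\alpha\{(1+1/\alpha)^l-1\}$. Hence $b(t,v)\asymp\log\log(e^e\bar S/v)$, with constants depending on $\alpha$. ■

**Example 3 (Hard Margin).** Suppose that $h\ge\bar u>0$. Taking $t=\bar u$ and $v=\min\{S,d/(n\bar u^2)\}$ gives

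$$\Psi_n(F,0,d,k,0)\le C\,\frac{d\log(e+nS\bar u^2/d)+\log k}{n\bar u}.\qquad\blacksquare$$

## 3 Clipped Adaptive Welfare Maximization

### 3.1 Implementation

The first ingredient chooses among finitely many policies. It is the minimax median-of-means selector of Kwon, Lecué, and Lerasle (2021), applied to welfare differences.

**Algorithm 1 (Robust Selection).**
**Input:** Policies $\pi_1,\dots,\pi_N$ and a sample of size $n'$.
**Output:** One of the policies.

1. Let $J=2\lceil\log_2N\rceil+1$. If $N=1$ or $n'<J$, return $\pi_1$.
2. Form $J$ disjoint blocks of size $\lfloor n'/J\rfloor$. Let $T(i,j)$ be the median of the block averages of $\hat\Gamma\,(\pi_i(X)-\pi_j(X))$.
3. Return a policy $\pi_j$ that minimizes $\max_iT(i,j)$. ■

The main algorithm solves the EWM problem at several clipping levels. Write $[y]_M=\max\{-M,\min\{y,M\}\}$.

**Algorithm 2 (Clipped AWM).**
**Input:** The sample and the classes $\Pi_k$.
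**Output:** A policy $\hat\pi\in\Pi$.

1. Form four disjoint subsamples of size $n_0=\lfloor n/4\rfloor$. Estimate $\hat m,\hat g$ on the first. Call the others $E$, $H$, and $H'$.
2. Let $\hat M$ be the smallest integer power of two that is at least $\max_{i\in E}|\hat\Gamma_i|$, with $\hat M=0$ if all these scores vanish. For each $k$ and each integer $j\ge0$, let
$$\hat\pi_{k,j}\in\operatorname*{argmax}_{\pi\in\Pi_k}\sum_{i\in E}\pi(X_i)\,[\hat\Gamma_i]_{2^{-j}\hat M},$$
breaking ties by a fixed enumeration of $\Pi_k$.
3. Let $\bar r=\lceil\log_2n_0\rceil$. For $r=1,\dots,\bar r$, apply Algorithm 1 on $H$ to the distinct policies $\hat\pi_{k,j}$ with $\max\{k,j+1\}\le2^{2^r}$. Call the result $\bar\pi_r$.
4. Take disjoint subsets $H'_r\subset H'$ of size $\lfloor2^{-r}n_0\rfloor$, and set $\tilde\pi_{\bar r}=\bar\pi_{\bar r}$. For $r=\bar r-1,\dots,1$, let $\tilde\pi_r$ be the result of applying Algorithm 1 on $H'_r$ to $\bar\pi_r$ and $\tilde\pi_{r+1}$. Return $\hat\pi=\tilde\pi_1$. ■

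The rule has no tuning parameters, and Step 2 uses an ordinary EWM solver. For each $k$, the solution stops changing once the clipping level falls below the smallest nonzero absolute score.

### 3.2 Theoretical Guarantees

**Theorem 1 (Regret Upper Bound).** *Under Assumptions 2.1 and 2.2, the output of Algorithm 2 satisfies, for every $k$,*

$$R_P(\hat\pi)\le L_k-L_*+C\min\Big\{\Psi_n(F,L_k,d_k,k,0)+\mathbb E|\beta(X)|,\ \ \Psi_n\big(F,L_k,d_k,k,\mathbb E[\beta^2/s^2]\big)\Big\}.$$

The approximation error enters with coefficient one. By Example 1, with no margin condition,

$$R_P(\hat\pi)\le\inf_k\Big\{L_k-L_*+C\sqrt{\mathbb E[\hat\Gamma^2]\,(d_k+\log k)/n}\Big\}+C\,\mathbb E|\beta(X)|.\tag{5}$$

To compare this with (1), impose the assumptions of PS, including square-integrable residuals, and truncate $\hat g$ at their overlap bound. Averaged over the first stage, $\mathbb E|\beta|=o(n^{-1/2})$ by the Cauchy–Schwarz inequality. Moreover,

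$$\hat\Gamma-\Gamma=(\tau_{\hat m}-\tau_m)-\hat g(\hat m-m)+(\hat g-g)(Y-m)$$

tends to zero in mean square, the last term by dominated convergence. Thus (5) recovers (1) up to a constant, with $\log k$ in place of $K$. The main gain comes from optimizing over $(t,v)$ in (3).

We next show that this gain is the largest possible. Let $\mathbf P(F)$ consist of the following randomized trials. The treatment $D$ is a fair coin independent of a pair $(X,\Gamma)$, the potential outcomes are $Y(1)=-Y(0)=\Gamma/2$, and the profile computed with $s^2=\mathbb E[\Gamma^2\mid X]$ is at most $F$. These trials have perfect overlap and $\mathbb E[Y^2]\le F(\infty)/4$. Their doubly robust score equals $\Gamma$, and so does the feasible score with $\hat m=0$ and $\hat g=g$.

**Theorem 2 (Regret Lower Bound).** *Let $F$ be the distribution function of a nonzero finite measure on $[0,\infty)$ with $\int u^2dF\le1$. Let $L\ge0$, and let $d,K$ be integers with $\log\log n\le d\le n$ and $1\le K\le2^n$. There are a finite set $\mathcal X$ and classes $\Pi_1,\dots,\Pi_K$ of VC dimension at most $d$ such that every possibly randomized rule $\hat\pi$ with values in $\Pi$ satisfies*

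$$\sup_{P\in\mathbf P(F):\ L_*\le L}R_P(\hat\pi)\ge c\,\Psi_n(F,L,d,K,0).$$

*If $L=0$, this holds for all rules, whether or not their values lie in $\Pi$.*

By Theorem 1 and monotonicity, Algorithm 2 has regret at most $C\Psi_n(F,L,d,K,0)$ on the same set of distributions, for every such family of classes. So one rule attains the minimax rate for all profiles and all degrees of misspecification at once. For polynomial margins, we can also weaken the restriction on $d$.

**Corollary 1 (Polynomial Margins).** *Let $\alpha>0$ and $\ell_d=\log\log(e^e+n/d)$.*

1. *Suppose Assumptions 2.1 and 2.2 and condition (4) hold. Let $\delta_k=(d_k\ell_{d_k}+\log k)/n+\mathbb E[\beta^2/s^2]$. With $C'$ depending only on $(\alpha,\bar S,\bar u)$, Algorithm 2 satisfies*
$$R_P(\hat\pi)\le\inf_k\Big\{L_k-L_*+C'\sqrt{L_k^{\alpha/(1+\alpha)}\,\delta_k}+C'\delta_k^{\frac{1+\alpha}{2+\alpha}}\Big\}.$$
2. *Let $F(u)=\min\{1,u^\alpha\}$ and $1\le d\le n$. There is a class $\Pi$ of VC dimension at most $d$ such that every rule satisfies, with $c_\alpha>0$ depending only on $\alpha$,*
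$$\sup_{P\in\mathbf P(F):\ L_*=0}R_P(\hat\pi)\ge c_\alpha\,\ell_d^{-1/(\lfloor d/3\rfloor+1)}\Big(\frac{d\,\ell_d}{n}\Big)^{\frac{1+\alpha}{2+\alpha}}.$$

The two parts match as soon as $d\ge\log\ell_d$, a triple logarithm of $n$. For every $d\ge3$, the lower bound exceeds $(d/n)^{(1+\alpha)/(2+\alpha)}$ by a factor that diverges with $n/d$.

Part 1 also quantifies the effect of the first stage. Suppose that $s$ is bounded away from zero and $L_k=0$ for some $k$. Then $\mathbb E[\beta^2/s^2]$ is at most a multiple of $\|\hat m-m\|_4^2\|\hat g-g\|_4^2$. The fast rate is preserved if the product of the two errors is $O(n^{-1/2})$. Root-$n$ regret needs only that this product be $O(n^{-(2+\alpha)/(4+4\alpha)})$.

### 3.3 Discussion

The closest results on margins concern bounded losses. Kitagawa and Tetenov (2018) give the rate $(d/n)^{(1+\alpha)/(2+\alpha)}$ for one class that contains the first-best policy. In classification, Massart and Nédélec (2006) obtain this rate up to a logarithm, as well as the rate in Example 3. Hanneke, Wang, and Xu (2026) remove that logarithm. The cross term in Corollary 1 has the form found by Lecué (2007) for finite families. Under second moments alone, Moulin, Esposito, and van der Hoeven (2025) obtain logarithmic dependence on $K$ and gap-dependent rates for $K$ experts.

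We therefore regard (5) as a by-product. To our knowledge, the new findings are the depth, the minimax rate for an arbitrary profile under a finite variance, and the resulting iterated logarithm. They show that the optimal rates for bounded outcomes do not extend to the model of PS.

Several tools are borrowed. Truncation under a finite variance is classical; see Catoni (2012). Median-of-means tournaments are due to Lugosi and Mendelson (2020). Part 2 of Lemma A.2 follows the offset argument of Liang, Rakhlin, and Sridharan (2015), and part 3 uses an enlarged ghost sample, as in Devroye (1982). Splitting the covariate space by noise level is also the approach of Hanneke, Wang, and Xu (2026). The lower bound combines the codes of Reed and Solomon (1960) with a standard truncated second-moment argument. For $L>0$, it forces the rule to choose among harmful options, as do Hanneke, Larsen, and Zhivotovskiy (2024).

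Unlike PS, we do not compute the universal constants, so the improvement concerns the order of the regret. The lower bounds are for worst-case classes of a given dimension, and particular classes may be easier.

**Remark 1 (Bounded Scores).** Algorithm 2 does not pay the iterated logarithm when the scores are bounded. If $|\hat\Gamma|\le\bar M$, part 1 of Corollary 1 holds with $\ell_{d_k}$ replaced by one and with $C'$ depending also on $\bar M$. The proof is in Section A.2.3. ■

## 4 Why Clipping Is Needed

The original AWM rule does not satisfy Theorem 1, even with one class and known scores. In that case it is EWM on the estimation sample, whose size we denote by $n$ here.

Let $X=0$ with probability $1/(8\sqrt n)$, and let $X$ be uniform on $\{1,\dots,n\}$ otherwise. If $X=0$, let $\Gamma=-1$. If $X\ge1$, let $\Gamma=\sqrt n$ with probability $1/n$ and $\Gamma=-1$ otherwise. The class consists of the empty set and the sets $\{0,i\}$ for $1\le i\le n$, so its VC dimension is one.

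For large $n$, we have $\tau\le-1/2$ and $\mathbb E[\Gamma^2\mid X]\le2$. Treating nobody is first best, and $h\ge1/4$. By Example 3, Algorithm 2 has regret $O(\log n/n)$.

With probability tending to $1-1/e$, some score equals $\sqrt n$ and every set $\{0,i\}$ contains fewer than $\sqrt n$ observations. EWM then selects a nonempty set and loses at least $1/(8\sqrt n)$. Its expected regret is thus at least of order $n^{-1/2}$. Han and Wellner (2019) document a related failure of least squares under heavy tails.

## 5 Conclusion

Under a finite variance, the minimax regret of policy learning is governed by the margin profile and its depth. Clipped AWM attains this regret without knowing the profile, the variance, or the best class. Our bounds leave open the exact power of the iterated logarithm when $d$ is fixed and $n\to\infty$. They also leave open how much can be gained under misspecification by rules that may leave $\Pi$.

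## A Appendix

### A.1 Known Results and Some Refinements

The first lemma collects three known bounds: those of Sauer (1972) and Haussler (1995), and the result of inserting Haussler's bound into Dudley's inequality (van der Vaart and Wellner, 1996, Corollary 2.2.8). Let $\xi$ be a vector of independent Rademacher signs.

**Lemma A.1 (VC Classes).** *Let $\mathcal A$ be a class of subsets of $\{1,\dots,n\}$ with VC dimension at most $d$, where $d\ge1$. Let $z\in\mathbb R^n$, $\mathcal T=\{(z_i\mathbf 1(i\in A))_{i\le n}:A\in\mathcal A\}$, and $\delta>0$. Then:*

1. *$|\mathcal A|\le\{e(1+n/d)\}^d$.*
2. *$\mathcal T$ contains a Euclidean $\delta$-net $\mathcal T_0$ with $\log|\mathcal T_0|\le Cd\log(e+\|z\|/\delta)$.*
3. *$\mathbb E\sup\{\langle\xi,x-y\rangle:x,y\in\mathcal T,\ \|x-y\|\le\delta\}\le C\delta\sqrt{d\log(e+\|z\|/\delta)}$.*

We also use an elementary fact. If $y>0$ and $\mathbb Ee^{yU_i}\le1$ for $i\le N$, then $\mathbb E\max_iU_i\le(\log N)/y$.

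In the next lemma, the denominator in part 3 is what produces the depth.

**Lemma A.2 (Offset Inequalities).** *Let $(X_i,\zeta_i)_{i\le n}$ be i.i.d., and let $\mathcal A$ be a countable class of subsets of $\mathcal X$ with VC dimension at most $d$, where $d\ge1$. Let $\mu$ be a measure of total mass $\bar\mu<\infty$ with $n\mathbb E[\zeta^2\mathbf 1_A(X)]\le\mu(A)$ for all measurable $A$. Write $\mathbb Z(A)=\sum_i\{\zeta_i\mathbf 1_A(X_i)-\mathbb E[\zeta\mathbf 1_A(X)]\}$. With suprema over $\mathcal A$:*

1. *$\mathbb E\sup\mathbb Z(A)\le C\sqrt{d\bar\mu}$.*
2. *If $|\zeta|\le\theta$, then $\mathbb E\sup\{\mathbb Z(A)-2\mu(A)/\theta\}\le C\theta d\log(e+\bar\mu/(\theta^2d))$.*
3. *If $|\zeta|\le1$ and $\kappa\ge1$, then*
$$\mathbb E\sup\{\mathbb Z(A)-7\kappa\mu(A)\}\le Cd\,\frac{\log(e+\kappa\bar\mu/d)}{\log(2\kappa)}.$$

*Proof.* Part 1 follows from symmetrization, Lemma A.1(3) with $\delta=\|z\|$, and Jensen's inequality.

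*Part 2.* Let $z_i=\zeta_i+\zeta_i^2/\theta$, so that $z_i^2\le4\zeta_i^2$. Put $f_i=z_i\mathbf 1_A(X_i)$ and $\eta=1/(4\theta)$. Then

$$\mathbb Z(A)-\frac{2\mu(A)}{\theta}\le\sum_i\Big\{f_i-\mathbb Ef_i-\frac{\zeta_i^2\mathbf 1_A(X_i)+\mathbb E[\zeta^2\mathbf 1_A]}{\theta}\Big\}\le\sum_i\{f_i-\mathbb Ef_i-\eta f_i^2-\eta\mathbb Ef_i^2\}.$$

Replace the expectations by an independent copy and swap the two copies at random. The quadratic terms are unchanged by the swap. The expected supremum is therefore at most $2\mathbb E\sup_{x\in\mathcal T}\{\langle\xi,x\rangle-\eta\|x\|^2\}$, where $\mathcal T$ is the set of vectors $(f_i)_{i\le n}$.

Condition on the data and take the net $\mathcal T_0$ with $\delta=\sqrt d/\eta$. If $\|x-x_0\|\le\delta$, then

$$\langle\xi,x\rangle-\eta\|x\|^2\le\{\langle\xi,x_0\rangle-\tfrac\eta2\|x_0\|^2\}+\langle\xi,x-x_0\rangle+\eta\delta^2 .$$

The expected maximum of the term in braces is at most $\eta^{-1}\log|\mathcal T_0|$. By Lemma A.1, the total is at most $C\eta^{-1}d\log(e+\eta^2\|z\|^2/d)$. Jensen's inequality and $\mathbb E\|z\|^2\le4\bar\mu$ give the claim.

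*Part 3.* Split $\zeta$ according to whether $|\zeta|\le\theta\equiv\kappa^{-1/3}$. Part 2 handles the small values with an offset of at most $2\kappa\mu(A)$, because $\theta\le C/\log(2\kappa)$.

Let $N_0(A)$ count the observations with $X_i\in A$ and $|\zeta_i|>\theta$. The large values contribute at most $N_0(A)+\kappa\mu(A)$ to $\mathbb Z(A)$. With $p=\lceil3\kappa^{1/3}\rceil$, we have $p\,\mathbb EN_0(A)\le p\mu(A)/\theta^2\le4\kappa\mu(A)$. It thus suffices to bound $\mathbb E\sup\{N_0(A)-p\,\mathbb EN_0(A)\}$.

Add $p$ independent copies of the sample, and let $N(A)$ be the same count over all $p+1$ samples. By Jensen's inequality, the last expectation is at most $\mathbb E\sup\{2N_0(A)-N(A)\}$. By exchangeability, we may choose the original $i$th observation uniformly among its $p+1$ versions, independently over $i$. Given the pooled data, $N_0(A)$ is then a sum of independent Bernoulli variables with total mean $N(A)/(p+1)$.

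For $y=\frac12\log\frac{p+1}2$, we have $e^{2y}-1\le2ye^{2y}=y(p+1)$. So, conditionally,

$$\mathbb Ee^{y(2N_0(A)-N(A))}\le\exp\Big\{N(A)\Big(\frac{e^{2y}-1}{p+1}-y\Big)\Big\}\le1 .$$

Only the trace of $A$ on the $N(\mathcal X)$ large observations matters. Lemma A.1(1) bounds the conditional expected supremum by $y^{-1}d\log\{e(1+N(\mathcal X)/d)\}$. Finally, $y\ge\frac16\log(2\kappa)$ and $\mathbb EN(\mathcal X)\le5\kappa\bar\mu$, so Jensen's inequality completes the proof. ■

### A.2 Proofs of Theorems 1 and 2

We prepare the proof of Theorem 1 with three lemmas. Until the end of Section A.2.1 we write $n$ for $n_0$, which affects only constants. Fix a class $\Pi_k$, an admissible pair $(t,v)$, and an integer power of two $\lambda\le t/32$. Write $d=d_k$, $b=b(t,v)$, and $A_\pi=\{\pi\ne\pi^{FB}\}$. Since $\nu(h<t)\le v$,

$$\int_{A_\pi}h\,d\nu\le L(\pi),\qquad t\,\nu(A_\pi)\le tv+L(\pi).\tag{A.1}$$

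We absorb the first-stage bias into a shifted loss. Let $\mathcal B=\mathbb E(|\beta|-\lambda s^2)_+$ and

$$\bar L(\pi)=\mathbb E[(\pi^{FB}-\pi)(X)\,\hat\Gamma]+tv+\mathcal B .$$

The first term differs from $L(\pi)$ by at most $\lambda\nu(A_\pi)+\mathcal B$. By (A.1),

$$(1-\lambda/t)(tv+L(\pi))\le\bar L(\pi)\le(1+\lambda/t)(tv+L(\pi))+2\mathcal B .\tag{A.2}$$

In particular,

$$\max\{tv,\ L(\pi),\ t\,\nu(A_\pi)\}\le2\bar L(\pi).\tag{A.3}$$

Let $\mathbb Z$ be the process of Lemma A.2 with $\zeta=\lambda[\hat\Gamma]_{1/\lambda}(1-2\pi^{FB}(X))$ and $\mu=n\lambda^2\nu$. The first lemma controls this process in terms of the depth.

**Lemma A.3 (Fluctuations of Clipped Welfare).**

$$\mathbb E\sup_{\pi\in\Pi_k}\{\mathbb Z(A_\pi)-7n\lambda^2L(\pi)/t\}\le C(db+n\lambda^2v).$$

*Proof.* The sets $A_\pi$ have the same VC dimension as $\Pi_k$. We partition $\mathcal X$ and apply Lemma A.2 with $\zeta$ and $\mu$ restricted to each part. Set $u_{b-1}=\infty$, and note that $\nu(h<u_l)\le v_l$ for all $l\le b-1$. By Lemma A.2(1), the part $\{h<u_0\}$ contributes at most $C(d+n\lambda^2v)$.

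For $0\le l\le b-2$, let $x_l=\log_2(2\kappa_l)$. These numbers are nondecreasing and at least one. For each integer $r\ge0$, the indices with $2^r\le x_l<2^{r+1}$ form an interval. If this interval is nonempty, say $\{l',\dots,l''\}$, put

$$\mathcal X_r=\{u_{l'}\le h<u_{l''+1}\},\qquad\sigma_r=\sum_lx_l\mathbf 1(x_l<2^{r+1}).$$

The sets $\mathcal X_r$ partition $\{h\ge u_0\}$. We have $\nu(\mathcal X_r)\le v_{l''+1}=2^{\sigma_r}v$ and $\kappa_{l'}\le2^{\sigma_r}$.

Apply Lemma A.2(3) on $\mathcal X_r$ with $\kappa=\kappa_{l'}$. Since $\kappa\le h/t$ there, (A.1) shows that the offsets sum to at most $7n\lambda^2L(\pi)/t$. The bound for $\mathcal X_r$ is

$$Cd\,2^{-r}\{\log(e+n\lambda^2v/d)+\sigma_r\}.$$

The claim follows by summing over $r$, because

$$\sum_r2^{-r}\sigma_r\le\sum_{l=0}^{b-2}x_l\sum_{r:\,2^{r+1}>x_l}2^{-r}\le4(b-1).\qquad\blacksquare$$

The second lemma bounds the loss of the EWM policy $\check\pi\in\Pi_k$ computed with scores clipped at the deterministic level $1/\lambda$.

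**Lemma A.4 (Clipped EWM).** *For every $\pi\in\Pi_k$,*

$$\mathbb E\bar L(\check\pi)\le(1+C\lambda/t)\bar L(\pi)+\frac{Cdb}{n\lambda}.$$

*Proof.* The policy $\check\pi$ maximizes $\sum_i\zeta_i\mathbf 1_{A_\pi}(X_i)$. Since $|y-[y]_{1/\lambda}|\le\lambda y^2$, clipping changes the mean of $(\pi-\pi^{FB})\hat\Gamma$ by at most $\lambda\nu(A_\pi)$. By (A.3),

$$\bar L(\check\pi)-\bar L(\pi)\le\frac{\mathbb Z(A_{\check\pi})-\mathbb Z(A_\pi)}{n\lambda}+\frac{2\lambda}t\{\bar L(\check\pi)+\bar L(\pi)\}.$$

Take expectations and apply Lemma A.3 and (A.3):

$$(1-16\lambda/t)\,\mathbb E\bar L(\check\pi)\le(1+2\lambda/t)\bar L(\pi)+C\lambda v+Cdb/(n\lambda).$$

Now use $v\le2\bar L(\pi)/t$ and $\lambda\le t/32$. ■

The third lemma treats a single call to Algorithm 1.

**Lemma A.5 (Robust Selection).** *For fixed inputs and any $0<\lambda'\le\lambda$, the output $\pi_{\hat\jmath}$ of Algorithm 1 satisfies*

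$$\mathbb E\bar L(\pi_{\hat\jmath})\le(1+C\lambda'/t)\min_i\bar L(\pi_i)+\frac{C\log(2N)}{(n'+1)\lambda'}.$$

*Proof.* For any two policies, the Cauchy–Schwarz inequality gives

$$\bar L(\pi')-\bar L(\pi)\le\sqrt{\nu(\pi\ne\pi')}\le\lambda'\nu(\pi\ne\pi')+1/(4\lambda').$$

Hence, by (A.3),

$$\bar L(\pi')\le(1+C\lambda'/t)\bar L(\pi)+C/\lambda' .\tag{A.4}$$

This settles the case $n'<J$, and the case $N=1$ is trivial.

Otherwise $J\ge3$, $2^J\ge N$, and the block size satisfies $p\ge(n'+1)/(2J)$. Write $\bar L_i=\bar L(\pi_i)$, let $*$ index a minimizer, and put $\nu_i=\nu(\pi_i\ne\pi_*)\le2(\bar L_i+\bar L_*)/t$. Each block average entering $T(i,*)$ has mean $\bar L_*-\bar L_i$ and variance at most $\nu_i/p$.

Let $\Xi$ be the smallest nonnegative number such that $|T(i,*)-\bar L_*+\bar L_i|\le\Xi\sqrt{\nu_i/p}$ for all $i$. A median can deviate only if more than half of the blocks do. Chebyshev's inequality and a union bound give $P(\Xi>y)\le N2^Jy^{-J}\le(4/y)^3$ for $y\ge4$. Therefore $\mathbb E\Xi^2\le48$.

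With $U=4\lambda'\bar L_*/t+\Xi^2/(4p\lambda')$, we obtain

$$|T(i,*)-\bar L_*+\bar L_i|\le\lambda'\nu_i+\frac{\Xi^2}{4p\lambda'}\le\tfrac12(\bar L_i-\bar L_*)+U .$$

Since $T$ is antisymmetric, the definition of $\hat\jmath$ yields

$$\tfrac12(\bar L_{\hat\jmath}-\bar L_*)-U\le T(*,\hat\jmath)\le\max_iT(i,*)\le U .$$

So $\bar L_{\hat\jmath}\le\bar L_*+4U$, and we take expectations. ■

#### A.2.1 Proof of Theorem 1

Condition on the sample $E$ and set $j^*=\max\{0,\log_2(\lambda\hat M)\}$. Then $\hat\pi_{k,j^*}=\check\pi$, because either the two clipping levels agree or neither changes any score. Let $r^*$ be the smallest $r\ge1$ with $2^{2^r}\ge\max\{k,j^*+1\}$. We claim that

$$\mathbb E[\bar L(\hat\pi)\mid E]\le(1+C\lambda/t)\bar L(\check\pi)+C2^{r^*}/(n\lambda).\tag{A.5}$$

If $r^*>\bar r$, this follows from (A.4). Otherwise, Lemma A.5 with $\lambda'=\lambda$ gives (A.5) with $\bar\pi_{r^*}$ in place of $\hat\pi$. For $r\le\min\{r^*,\bar r-1\}$, the sample $H'_r$ is independent of the two policies it compares. Lemma A.5 with $\lambda_r=2^{(r-r^*)/2}\lambda$ gives

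$$\mathbb E[\bar L(\tilde\pi_r)\mid E]\le\Big(1+\frac{C\lambda_r}t\Big)\mathbb E[\min\{\bar L(\bar\pi_r),\bar L(\tilde\pi_{r+1})\}\mid E]+\frac{C2^r}{n\lambda_r}.$$

Iterating proves (A.5), since $\sum_{r\le r^*}\lambda_r\le C\lambda$ and $\sum_{r\le r^*}2^r/\lambda_r\le C2^{r^*}/\lambda$.

Next, $2^{r^*}\le2+2\log_2(k(j^*+1))$ and $j^*\le1+\log_2(1+\lambda^2\sum_{i\in E}\hat\Gamma_i^2)$. Jensen's inequality and $1+n\lambda^2S\le(1+n\lambda^2v)S/v$ imply

$$\mathbb E2^{r^*}\le C\{1+\log k+\log\log(eS/v)+n\lambda^2v\}.$$

Combine this with (A.5), Lemma A.4, and (A.2), and take the infimum over $\pi\in\Pi_k$. Writing $a_0$ for the value of $a$ in (3) at $\epsilon=0$, we obtain

$$\mathbb EL(\hat\pi)\le L_k+C\{\lambda(v+L_k/t)+a_0/\lambda+\mathcal B\}.\tag{A.6}$$

We have both $\mathcal B\le\mathbb E|\beta|$ and $\mathcal B\le\mathbb E[\beta^2/s^2]/(4\lambda)$. Put $a=a_0$ when using the first bound and $a=a_0+\mathbb E[\beta^2/s^2]$ when using the second. Choose $\lambda$ as the largest power of two not exceeding $\min\{t/32,\sqrt{a/(v+L_k/t)}\}$. Taking the infimum over $(t,v)$ completes the proof. ■

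#### A.2.2 Proof of Theorem 2

In $\mathbf P(F)$, the data amount to i.i.d. pairs $(X,\Gamma)$ and independent coins. It therefore suffices to construct laws of $(X,\Gamma)$. Let $S=F(\infty)$. Steps 1–5 do not use the condition $d\ge\log\log n$.

**Step 1: A balanced pair.** For $x>0$, let $t(x)=\inf\{t>0:tF(t)\ge x\}$ and $v(x)=x/t(x)$. Then $F(t(x)-)\le v(x)\le F(t(x))$. So the pair is admissible, and both $t(x)$ and $v(x)$ are nondecreasing. Let $a(x)$ be as in (3) with $k=K$ and $\epsilon=0$, and put $\phi(x)=\max\{L,\sqrt{a(x)v(x)}\}$.

We have $t(x/2)\le t(x)$ and $v(x)/2\le v(x/2)\le v(x)$. After one extra step, the recursion (2) at $x/2$ thus dominates the one at $x$, so its depth is larger by at most one. It follows that $a(x/2)\le3a(x)$ and $\phi(x/2)\le2\phi(x)$.

The function $\phi$ is bounded, since $b\le2+\log_2(S/v)$. Also $x<\phi(x)$ for small $x$, since $xt(x)\to0$ while $a(x)\ge1/n$. Take the smallest integer power of two with $x\ge\phi(x)$. The corresponding $t,v,a$ satisfy

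$$F(t)\ge v,\qquad\max\{L,\sqrt{av}\}\le tv\le4\max\{L,\sqrt{av}\}.\tag{A.7}$$

In particular, $a\le t^2v$ and $\Psi_n(F,L,d,K,0)\le3\sqrt{av}$. Fix this pair, write $b=b(t,v)$, and set $M=\frac1{40}\sqrt{v/a}$.

**Step 2: A family of distributions.** The covariate space consists of $G$ identical strata and one extra point. Each stratum is a disjoint union of $B$ finite layers $\mathcal X_l$, with uniform measures $U_l$. In each stratum, a parameter $w$ from a finite set selects a set $A_w$ with $U_l(A_w)=1/N_l\le1/2$ for every $l$. The class $\Pi$ consists of the policies that treat one such set in each stratum.

Take numbers $1\le\kappa_l\le N_l$ and $\varepsilon>0$ with $\rho\equiv GB\varepsilon\le a$. Define

$$Q_l=\frac{N_l}{\kappa_l},\qquad\gamma=\varepsilon M,\qquad\Delta=\begin{cases}\gamma/2,&tM\le1/6,\\ \gamma(1+3tM),&tM>1/6,\end{cases}$$

$$y_l=\frac{\gamma M}{3\Delta\kappa_l},\qquad p_l=\frac{\gamma(Q_l-1)+\Delta N_l}{y_l}.$$

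For each stratum and layer, an observation can be of three types:

- *Signal*, with probability $\varepsilon$: $X$ is uniform on $A_w\cap\mathcal X_l$ and $\Gamma=M$.
- *Decoy*, with probability $\varepsilon(Q_l-1)$: $X\sim U_l$ and $\Gamma=M$.
- *Cost*, with probability $p_l$: $X\sim U_l$ and $\Gamma=-y_l$.

The remaining probability goes to the extra point, where $\Gamma=0$. Since $p_ly_l\le3\Delta N_l$, we have $p_ly_l^2\le\gamma MQ_l$ and $p_l\le9\varepsilon(1+3tM)^2Q_l\kappa_l^2$. The law is therefore well defined if

$$(20\rho+180t^2\rho M^2)\,\frac1B\sum_lQ_l\kappa_l^2\le1 .\tag{A.8}$$

*Profile.* On layer $l$, the measure $\tau\,dP_X$ has density $N_l(\gamma\mathbf 1_{A_w}-\Delta)$ with respect to $U_l$. The density of $\nu$ is at most $3\gamma MN_l$ on $A_w$ and at most $2\gamma MQ_l$ off $A_w$. Both $\Delta$ and $|\gamma-\Delta|$ are at least $3t\gamma M$. Hence $h\ge t$ on $A_w$ and $h\ge t\kappa_l$ off $A_w$. The profile $F_P$ vanishes below $t$, and for $u\ge t$,

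$$F_P(u)\le\rho M^2\big(3+2\max\{Q_l:t\kappa_l\le u\}\big),\qquad\rho M^2\le v/1600,\tag{A.9}$$

where an empty maximum is zero.

*Misspecification.* If $L\le\sqrt{av}$, then (A.7) gives $tM\le1/10$. Whenever $tM\le1/6$, the policy that treats the true sets $A_w$ attains first-best welfare. If $tM>1/6$, then $L>\sqrt{av}$, and the loss of that policy is $GB(\Delta-\gamma)=3t\rho M^2\le L$ by (A.7). In both cases $L_*\le L$.

*Regret.* Draw the parameters uniformly and independently across strata. Fix a rule, a stratum, and a layer. Let $e_1$ be the probability that the rule treats a fresh uniform point of $A_w\cap\mathcal X_l$. Let $e_0$ be the same probability for a uniform point of $\mathcal X_l$. We will show that

$$e_1\le e_0+1/4 .\tag{A.10}$$

The expected welfare loss on this layer, relative to treating $A_w$, is

$$\gamma(1-e_1)+\Delta(N_le_0-1).$$

If $\Delta=\gamma/2$, this is at least $\gamma(1/2-e_1+e_0)\ge\gamma/4$ for every rule. This covers the case $L=0$. If the rule takes values in $\Pi$, then $e_0=1/N_l\le1/2$, and the loss is again at least $\gamma/4$. Summing over layers and strata, the worst-case regret is at least

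$$\frac{\rho M}4=\frac{\rho}{160\,a}\sqrt{av}.\tag{A.11}$$

**Step 3: One layer.** Let $1\le G\le\min\{n,na\}$. Give each stratum one layer with two points, one of which is $A_w$. Thus $B=\kappa_1=1$, $N_1=Q_1=2$, and $|\Pi|=2^G$. Set $\varepsilon=1/(80n)$, so that $\rho\le\min\{a,1/80\}$.

Use Step 2 with $t'=\min\{t,\sqrt{2/v}\}$ in place of $t$. The bound on $L_*$ remains valid because $t'\le t$. Since $S-F(u)\le u^{-2}$, we have $F(t')\ge v/2$, so (A.9) gives $F_P\le F$. The left side of (A.8) is at most $1/2+720/1600<1$.

If the signals in a stratum are replaced by observations at the extra point, the data become independent of that stratum's parameter. This replacement changes the sample with probability at most $1/80$, which proves (A.10). Hence (A.11) holds with $\rho=G/(80n)$.

**Step 4: Many layers.** Suppose that $d\ge3$ and $b\ge b_0$, a sufficiently large universal constant. Set

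$$r=\min\{\lfloor d/3\rfloor,\lceil\log_2b\rceil\},\qquad G=\lfloor d/(3r)\rfloor,\qquad\omega\equiv n\varepsilon=\frac r{40}\,b^{-1/(r+1)}.$$

Let $q$ be the smallest power of two that is at least $200(br)^2$, and let $l_0=\log_2(64q)$. Index the layers by $l_0\le l\le b-3$, with $\kappa_l$ given by (2). Since $l_0=O(\log b)$, we have $B\ge\max\{30,b/2\}$. Consequently,

$$c\,b^{-1/(\lfloor d/3\rfloor+1)}\,\frac{db}n\le\rho\le\frac{db}{n}\le a .\tag{A.12}$$

Let $N_l=q^{j_l}$ be the largest power of $q$ not exceeding $\kappa_lv_l/v$. The integers $j_l\ge1$ are nondecreasing. With $\Theta_l=\prod_{i=l_0}^l2\kappa_i$, the recursion (2) gives $v_l/v\ge64q\,\Theta_{l-1}$. Therefore

$$64\,\Theta_{l-1}\le Q_l\le v_l/v .\tag{A.13}$$

Because $F(t)\ge v$ and $F(u_l)\ge v_l$, (A.9) gives $F_P\le F$. For $l\le b-3$, we have $2v_l\le v_{l+1}<S$, so

$$t^2v\sum_lQ_l\kappa_l^2\le\sum_l(v_{l+1}-v_l)u_l^2\le\int_0^SF^{-1}(y)^2dy=\int u^2dF\le1 .$$

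Since $\rho\le a\le t^2v$, the left side of (A.8) is at most $21/B<1$.

Let layer $l$ be a copy of $\mathbb F_q\times\mathbb F_q^{j_l}$. We call the first coordinate of a point its *location* and the others its *digits*. The parameter $w=(f_1,\dots,f_{j_{b-3}})$ is a list of polynomials over $\mathbb F_q$ of degree less than $3r$, and

$$A_w\cap\mathcal X_l=\{(z,f_1(z),\dots,f_{j_l}(z)):z\in\mathbb F_q\}.$$

These sets have VC dimension at most $3r$. Indeed, suppose that $3r+1$ points lie in one $A_w$. If two share a location, every set that contains the deeper one contains the other. If all locations are distinct, containing the $3r$ deepest points determines every polynomial relevant to the remaining point. In neither case are the points shattered. Summing over strata, $\Pi$ has VC dimension at most $3rG\le d$.

**Step 5: The decoys hide the signals.** We prove (A.10) for the construction in Step 4. Fix a stratum and a layer, and add to the data a test point $X_0$ drawn uniformly from $A_w$ in that layer.

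Call an observation *large* if it lies in this stratum and has $\Gamma=M$. The *frame* consists of all observations that are not large, together with the layers and locations of the large observations and of $X_0$. The frame is independent of this stratum's parameter. Given the frame, the set $T$ of signals contains each large observation in layer $l$ independently with probability $1/Q_l$.

Let $\mathcal E(T)$ be the event that $T$ has at most $r$ elements in each layer and that the locations of $T$ and $X_0$ are all distinct. A union bound gives

$$P(\mathcal E(T)^c)\le b\Big(\frac{e\omega}{r+1}\Big)^{r+1}+\frac{(B\omega)^2/2+B\omega}q\le\Big(\frac e{40}\Big)^2+\frac1{200}\le\frac1{100}.$$

Let $P_0$ be the law with the same distribution of the frame under which all digits of the large observations and of $X_0$ are independent and uniform. Under the actual law, given the frame and $T$, these digits are uniform on a linear subspace $\mathcal V_T$. Let $\Lambda_T$ be the density of that uniform law relative to the digits' law under $P_0$. Averaging over $T$ given the frame, put

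$$\Lambda=\mathbb E_T[\mathbf 1_{\mathcal E(T)}\Lambda_T].$$

Then $\mathbb E_0\Lambda\ge0.99$.

Let $T'$ be a conditionally independent copy of $T$, and let $O=T\cap T'$. Integrating $\Lambda_T\Lambda_{T'}$ over the digits gives $|\mathcal V_T^\perp\cap\mathcal V_{T'}^\perp|$. For digit $j$, this intersection consists of the linear relations among polynomial values at those points of $O$ and $X_0$ that have a $j$th digit. Suppose that $\mathcal E(T)$ holds and that $o_j$ points of $O$ have a $j$th digit. The locations are distinct, so the Vandermonde matrix has full rank, and the relations have dimension at most $(o_j+1-3r)_+$. Thus the integral is at most

$$\prod_jq^{(o_j+1-3r)_+}.$$

This equals the product of $N_l$ over all but the $3r-1$ deepest points of $O$, where $l$ is the layer of the point.

The product is one if $|O|<3r$. Otherwise, let $l^*$ be the layer of the $3r$th deepest point, and let $i_l$ be the number of points of $O$ in layer $l$. On $\mathcal E(T)$, each $i_l\le r$, so $\sum_{l>l^*}i_l\ge2r$. The product is at most $\prod_{l\le l^*}N_l^{i_l}$.

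Unconditionally, each observation lies in $O$ and in layer $l$ with probability $\varepsilon Q_l\cdot Q_l^{-2}$, independently across observations. So given counts $(i_l)$ have probability at most $\prod_l(\omega/Q_l)^{i_l}/i_l!$. By (A.13), $\sum_{l>l^*}1/Q_l\le1/(32\Theta_{l^*})$. Using $N_l/Q_l=\kappa_l$ and $e^\omega\le2^r$, we obtain

$$\begin{aligned}\mathbb E_0\Lambda^2-1&\le\sum_{l^*}\Big\{\prod_{l=l_0}^{l^*}\sum_{i=0}^r\frac{(\omega\kappa_l)^i}{i!}\Big\}\sum_{i\ge2r}\frac1{i!}\Big(\frac\omega{32\Theta_{l^*}}\Big)^i\\&\le\sum_{l^*}\Theta_{l^*}^r\,2^r\,(32\Theta_{l^*})^{-2r}\le\frac1{512}\sum_{l^*}\Theta_{l^*}^{-1}\le\frac1{512}.\end{aligned}$$

The variable $\hat\pi(X_0)-\int\hat\pi\,dU_l$ lies in $[-1,1]$ and has mean zero under $P_0$. Its actual mean is $e_1-e_0$. Hence

$$e_1-e_0\le0.01+\mathbb E_0|\Lambda-1|\le0.01+\sqrt{1/512+0.02}<1/4 .$$

This proves (A.10), so (A.11) holds with $\rho$ as in (A.12).

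**Step 6: Conclusion.** We have $S-v\le S-F(t-)\le t^{-2}$ and $t^2v\ge a\ge1/n$. Hence $S/v\le1+n$ and $b\le C\log n$. Since $d\ge\log\log n$, it follows that

$$na\le C\max\{db,\log K\},\qquad b^{-1/(\lfloor d/3\rfloor+1)}\ge c .$$

If $\log K\ge db$, use Step 3 with $G=\lfloor\log K\rfloor$. Place each policy in its own class, repeating classes to reach $K$.

If $\log K<db$, let all $K$ classes equal $\Pi$. Use Steps 4 and 5 when $d\ge3$ and $b\ge b_0$. Otherwise $b$ is bounded by a universal constant, because $d<3$ forces $n$ to be bounded, and we use Step 3 with $G=d$.

In each case $\rho\ge ca$. By (A.11) and Step 1, the worst-case regret is at least $c\,\Psi_n(F,L,d,K,0)$. ■

#### A.2.3 Proofs of Corollary 1 and Remark 1

In this section, constants may depend on the parameters listed in the statements.

*Corollary 1, part 1.* By monotonicity, assume equality in (4). Let

$$y=\max\{\delta_k^{\alpha/(2+\alpha)},L_k^{\alpha/(1+\alpha)}\}.$$

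If $y\ge1$, take $v=\bar S$ and $t\to\infty$ in (3), which gives $C\sqrt{\delta_k}\le C\sqrt{\delta_ky}$.

If $y<1$, take $v=\bar Sy$ and $t=\bar uy^{1/\alpha}$. Since $y\ge d_k/n$, Example 2 gives $a\le C\delta_k$. Also $L_k/t\le Cy$ and $\delta_k/t\le C\sqrt{\delta_ky}$. In both cases (3) is at most $C\sqrt{\delta_ky}$, and Theorem 1 gives the claim.

*Corollary 1, part 2.* Take the pair from Step 1 with $L=0$ and $K=1$. Then $v=\min\{1,t^\alpha\}$ and $t^2v\asymp a$. By Example 2,

$$na\asymp db\asymp d\log\log(e^e/v).$$

These relations imply $\log(e/v)\asymp\log(en/d)$. Hence $b\asymp\ell_d$ and $\sqrt{av}\asymp(d\ell_d/n)^{(1+\alpha)/(2+\alpha)}$.

If $d\ge3$ and $b\ge b_0$, apply (A.11) and (A.12). Otherwise, Step 3 with $G=d$ gives regret at least $c\sqrt{av}/b$, which suffices. ■

*Remark 1.* Define $\delta_k$ with $\ell_{d_k}$ replaced by one, and choose $y,t,v$ as in part 1. Only the case $y<1$ needs an argument. Require also $\lambda\le1/\bar M$, which changes the optimal $\lambda$ by a bounded factor because $t\le\bar u$. Then $j^*=0$, so the term $\log\log(eS/v)$ does not arise.

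It remains to remove $b$ from Lemma A.3. Let $I\ge0$ be the largest integer with $2^{-I}\ge\lambda\bar M$. Use the partition into $\{h<t\}$, the sets $\{2^i\le h/t<2^{i+1}\}$ for $0\le i<I$, and $\{h/t\ge2^I\}$. Apply Lemma A.2(1) to the first set, and Lemma A.2(2) with $\theta=2^{-i}$, $0\le i\le I$, to the others. The offsets sum to at most $2n\lambda^2L(\pi)/t$.

For $i<I$, the $i$th set has $\nu$-mass at most $2^{\alpha(i+1)}v$. All sets but the last therefore contribute at most $C(d_k+n\lambda^2v)$ in total. The last contributes at most $C\lambda d_k\log(e+n/d_k)$.

Thus (A.6) holds with $a_0=(d_k+\log k)/n$ and the additional term $C(d_k/n)\log(e+n/d_k)$. That term is at most $C\delta_k^{(1+\alpha)/(2+\alpha)}$, and the proof concludes as in part 1. ■
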